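# A Short Proof of the Monotonic Improvement Guarantee for Off-Policy Trust Region Policy Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Off-policy trust region policy optimization (TRPO) rests on a theorem of Meng, Zheng, Shi, and Pan, which bounds the error of a surrogate objective built from the states visited by a behavior policy. The existing proofs invoke the performance difference lemma and then compare two state distributions, by coupling or by matrix perturbation. This article gives a proof that needs neither stage. We write one Bellman equation for the difference between the new and old value functions, and we telescope this difference once along the behavior policy. The theorem follows in two-sided form and with its original constant. A variation recovers the sharper estimate contained in the coupling proof, and a two-state example shows that the constant is optimal.**

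***Index Terms*—Bellman equation, monotonic improvement, off-policy data, surrogate objective, trust region.**

## I. Introduction

Trust region methods improve a policy by maximizing a lower bound on its performance. The approach goes back to Kakade and Langford [1] and was extended to general stochastic policies in TRPO [2]. Meng *et al.* [3, Theorem 1] proved a bound of this kind for data collected by an arbitrary behavior policy. Its penalty is a product of two distances: from the new policy to the old one, and from the new policy to the behavior policy.

The proofs of this bound that we know fall into two groups. *Coupling proofs* [2], [3] run two policies with shared randomness and estimate the probability that they have disagreed by each timestep. *Perturbation proofs*, developed for on-policy data in [2], [4], and [5], estimate the distance between two discounted state distributions by linear algebra. Iwaki and Asada [6, Theorem 5] obtained the off-policy bound in this way, with the largest absolute action value in place of the largest absolute advantage. Queeney *et al.* [7, Theorem 1] obtained a version with an averaged distance. Both groups start from the performance difference lemma of [1]. That lemma introduces the state distribution of the new policy, and most of the remaining work is spent on removing it.

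We avoid introducing this distribution by working with the difference of two value functions. The idea has close precedents. Tomczak *et al.* [8, Lemma 5] expressed the error of the on-policy surrogate through the difference of the action value functions and used this to rederive earlier bounds, including that of [2]. Our identity (5) reduces to theirs when the behavior policy is the old policy. Harutyunyan *et al.* [9, proof of Lemma 1] used the same algebra, in resolvent form, for off-policy evaluation. Telescoping is the classical device behind the lemma of [1] (see also [5, Lemma 1]), and absorbing a supremum norm is familiar from proofs of the simulation lemma [10], [11]. We claim neither these devices nor the bounds as new. This article contributes the following.

1) We prove the theorem of [3] directly from the Bellman equations, in three short steps and with no auxiliary lemma. The whole proof is Appendix A.
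2) We show that the shorter route loses nothing. It yields the averaged bound of [7] and, with one step changed, the sharper estimate in [3, (43)]. We also show that the latter is attained.

## II. Notation and Background

Consider a Markov decision process with transition kernel $P$, bounded reward $r$, initial distribution $\rho_0$, and discount factor $\gamma\in(0,1)$. Policies are stationary and may be stochastic. As in [3], we write sums over states and actions. On general measurable spaces, sums are read as integrals and maxima as suprema, and the proofs are unchanged. The norm $\|\cdot\|$ is the supremum norm.

### A. Policy Performance

For a policy $\pi$, let $V_\pi(s)$ and $Q_\pi(s,a)$ be the expected discounted returns from a state and from a state–action pair. Conditioning on the first step gives the Bellman equations

$$V_\pi(s)=\sum_a\pi(a|s)Q_\pi(s,a),\qquad Q_\pi(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}[V_\pi(s')].\tag{1}$$

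The performance is $\eta(\pi)=\mathbb E_{s_0\sim\rho_0}[V_\pi(s_0)]$. The advantage is $A_\pi(s,a)=Q_\pi(s,a)-V_\pi(s)$, so that $\sum_a\pi(a|s)A_\pi(s,a)=0$. The discounted visitation frequency is $\rho_\pi(s)=\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid\rho_0,\pi)$, and its total mass is $1/(1-\gamma)$.

The total variation divergence is $D_{\rm TV}(p\,\|\,q)=\frac12\sum_a|p(a)-q(a)|$. By the triangle inequality,

$$\Big|\sum_a\big(p(a)-q(a)\big)f(a)\Big|\le 2D_{\rm TV}(p\,\|\,q)\,\|f\|.\tag{2}$$

For two policies, $D_{\rm TV}^{\max}$ and $D_{\rm KL}^{\max}$ denote the maxima over states of the total variation and Kullback–Leibler divergences between their action distributions.

### B. Off-Policy Trust Region Policy Optimization

From now on, $\pi$ is the old policy, $\tilde\pi$ the new policy, and $\mu$ the behavior policy. Meng *et al.* approximate $\eta(\tilde\pi)$ by

$$L_{\pi,\mu}(\tilde\pi)=\eta(\pi)+\sum_s\rho_\mu(s)\bar A(s),\qquad\text{where }\ \bar A(s)=\sum_a\tilde\pi(a|s)A_\pi(s,a).\tag{3}$$

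The choice $\mu=\pi$ gives the approximation used in TRPO.

## III. Surrogate Objective Function

We first state the bound on the error of (3) and its refinements. We then deduce monotonic improvement.

### A. Lower Bound of Policy Performance

*Theorem 1:* For any policies $\pi,\tilde\pi,\mu$, let $\alpha_\pi=D_{\rm TV}^{\max}(\pi,\tilde\pi)$, $\alpha_\mu=D_{\rm TV}^{\max}(\mu,\tilde\pi)$, and $\epsilon=\max_{s,a}|A_\pi(s,a)|$. Then

$$\big|\eta(\tilde\pi)-L_{\pi,\mu}(\tilde\pi)\big|\le\frac{4\epsilon\gamma}{(1-\gamma)^2}\,\alpha_\pi\alpha_\mu.\tag{4}$$

The resulting lower bound on $\eta(\tilde\pi)$ is [3, Theorem 1], with $\pi=\pi_{\rm old}$ and $\tilde\pi=\pi_{\rm new}$. Appendix A contains the proof.

The proof writes the true gain $\eta(\tilde\pi)-\eta(\pi)$ and the predicted gain $L_{\pi,\mu}(\tilde\pi)-\eta(\pi)$ as the same expression, except that one averages over actions with $\mu$ and the other with $\tilde\pi$. Their difference is

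$$\eta(\tilde\pi)-L_{\pi,\mu}(\tilde\pi)=\sum_s\rho_\mu(s)\sum_a\big(\tilde\pi(a|s)-\mu(a|s)\big)\big(Q_{\tilde\pi}(s,a)-Q_\pi(s,a)\big).\tag{5}$$

The proof also shows that $\|Q_{\tilde\pi}-Q_\pi\|\le\gamma\|\bar A\|/(1-\gamma)$. Applying (2) to (5) state by state therefore gives the averaged bound of [7] for a single behavior policy:

$$\big|\eta(\tilde\pi)-L_{\pi,\mu}(\tilde\pi)\big|\le\frac{2\gamma\|\bar A\|}{1-\gamma}\sum_s\rho_\mu(s)\,D_{\rm TV}\big(\mu(\cdot|s)\,\|\,\tilde\pi(\cdot|s)\big).$$

The coupling proof passes through an estimate sharper than its stated theorem [3, (43)]. We do not need that estimate for Theorem 1, but it too follows without coupling.

*Theorem 2:* In the notation of Theorem 1,

$$\big|\eta(\tilde\pi)-L_{\pi,\mu}(\tilde\pi)\big|\le\frac{4\epsilon\gamma\,\alpha_\pi\alpha_\mu}{(1-\gamma)(1-\gamma+\gamma\alpha_\mu)}.\tag{6}$$

For all $\gamma\in(0,1)$, $\epsilon>0$, $\alpha_\pi\in[0,\frac12]$, and $\alpha_\mu\in[0,1]$, there is a two-state example in which $L_{\pi,\mu}(\tilde\pi)-\eta(\tilde\pi)$ equals the right-hand side.

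Appendix B contains the proof. Letting $\alpha_\mu\to0$ in the example shows that the constant $4$ in [3, Theorem 1] cannot be lowered.

### B. Derivation of Monotonic Improvement

This deduction follows [3]. Put $C=4\epsilon\gamma/(1-\gamma)^2$. When the divergences involved are finite, define

$$M_\pi(\tilde\pi)=L_{\pi,\mu}(\tilde\pi)-C\sqrt{D_{\rm KL}^{\max}(\mu,\pi)\,D_{\rm KL}^{\max}(\pi,\tilde\pi)}-C\,D_{\rm KL}^{\max}(\pi,\tilde\pi).$$

The triangle inequality gives $\alpha_\mu\le D_{\rm TV}^{\max}(\mu,\pi)+\alpha_\pi$. Pinsker's inequality [12, Lemma 2.5] gives $D_{\rm TV}^2\le\frac12D_{\rm KL}\le D_{\rm KL}$. Hence (4) implies $\eta(\tilde\pi)\ge M_\pi(\tilde\pi)$. At $\tilde\pi=\pi$, both $\bar A$ and the penalties vanish, so $M_\pi(\pi)=\eta(\pi)$. Every update with $M_\pi(\tilde\pi)\ge M_\pi(\pi)$ thus satisfies $\eta(\tilde\pi)\ge\eta(\pi)$.

## IV. Comparison With Existing Proofs

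The simplest earlier route to Theorem 1 that we know is the perturbation proof of [6], with mixture coefficient zero and with $Q_\pi$ replaced by $A_\pi$ in its last line. That proof, the coupling proof, and ours all use the Bellman equations and the estimate $\|\bar A\|\le2\epsilon\alpha_\pi$. Table I lists what else they use.

**TABLE I. Ingredients of the Proofs of Theorem 1**

| | Coupling [3] | Perturbation [6] | Appendix A |
|---|---|---|---|
| Starting point | performance difference lemma | performance difference lemma | one telescoping sum |
| Comparison of the state distributions of $\tilde\pi$ and $\mu$ | at every timestep | in the $\ell_1$ norm | none |
| Further steps | maximal coupling, conditioning on disagreement, summation over time | two flow equations, Neumann series, operator norms | one scalar inequality, and (2) |

The saving remains when the earlier lemmas are written out. The perturbation proof telescopes $V_\pi$ along $\tilde\pi$ to obtain the performance difference lemma. It must then derive flow equations for $\rho_{\tilde\pi}$ and $\rho_\mu$, subtract them, solve for $\rho_{\tilde\pi}-\rho_\mu$, and pair the result with $\bar A$. We telescope $V_{\tilde\pi}-V_\pi$ along $\mu$ instead, which leads directly to the weights $\rho_\mu$ of the surrogate. In matrix terms both arguments reflect the same resolvent identity, but in ours it never has to be derived, and $\rho_{\tilde\pi}$ never appears.

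## V. Conclusion

The off-policy TRPO bound follows from one equation for $V_{\tilde\pi}-V_\pi$, used twice. The first use bounds this function and gives the factor $2\epsilon\alpha_\pi/(1-\gamma)$. The second compares the surrogate with a telescoping sum and gives the factor $2\gamma\alpha_\mu/(1-\gamma)$. Their product is the penalty of [3], whose constant is optimal.

## Appendix A
## Proof of the Policy Improvement Bound in Theorem 1

Put $\Delta V=V_{\tilde\pi}-V_\pi$ and $\Delta Q=Q_{\tilde\pi}-Q_\pi$. Both are bounded. The reward cancels in (1), so

$$\Delta Q(s,a)=\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}[\Delta V(s')].\tag{7}$$

*Step 1: The equation.* Substituting $A_\pi=Q_{\tilde\pi}-V_\pi-\Delta Q$ into the definition of $\bar A$ and using (1) gives

$$\bar A(s)=\Delta V(s)-\sum_a\tilde\pi(a|s)\,\Delta Q(s,a).\tag{8}$$

*Step 2: The size of $\Delta Q$.* By (7) and (8), $\|\Delta V\|\le\|\bar A\|+\gamma\|\Delta V\|$. Also, $\bar A(s)=\sum_a(\tilde\pi(a|s)-\pi(a|s))A_\pi(s,a)$, so $\|\bar A\|\le2\epsilon\alpha_\pi$ by (2). Hence

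$$\|\Delta Q\|\le\gamma\|\Delta V\|\le\frac{\gamma\|\bar A\|}{1-\gamma}\le\frac{2\epsilon\gamma\alpha_\pi}{1-\gamma}.\tag{9}$$

*Step 3: Telescoping.* Let $s_0\sim\rho_0$, and let $s_1,s_2,\dots$ be generated by $\mu$. Since $\Delta V$ is bounded, the series below telescopes to $\mathbb E[\Delta V(s_0)]$. With (7), this gives

$$\begin{aligned}\eta(\tilde\pi)-\eta(\pi)&=\sum_{t\ge0}\gamma^t\,\mathbb E\big[\Delta V(s_t)-\gamma\Delta V(s_{t+1})\big]\\&=\sum_s\rho_\mu(s)\Big[\Delta V(s)-\sum_a\mu(a|s)\,\Delta Q(s,a)\Big].\end{aligned}$$

Subtract $\sum_s\rho_\mu(s)\bar A(s)$, with $\bar A$ given by (8). The terms $\Delta V(s)$ cancel, leaving

$$\eta(\tilde\pi)-L_{\pi,\mu}(\tilde\pi)=\sum_s\rho_\mu(s)\sum_a\big(\tilde\pi(a|s)-\mu(a|s)\big)\Delta Q(s,a).$$

By (2) and (9), the absolute value of the right-hand side is at most

$$\frac1{1-\gamma}\cdot2\alpha_\mu\cdot\frac{2\epsilon\gamma\alpha_\pi}{1-\gamma}=\frac{4\epsilon\gamma}{(1-\gamma)^2}\,\alpha_\pi\alpha_\mu.\qquad\blacksquare$$

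*Remark:* Integrability conditions are left implicit in [3]. We used the boundedness of $r$ only to ensure that the values and performances are finite, that (1) holds, and that $\Delta V$ is bounded. The proof therefore also covers unbounded rewards with these properties. In particular, $\Delta V$ is bounded whenever $\epsilon<\infty$ and the performance difference lemma used in [3] is valid from every initial state.

## Appendix B
## Proof of the Sharp Bound in Theorem 2

We keep Steps 1 and 2 and replace Step 3. Separating the overlap of two distributions, and the leaking two-state chain used for equality, are adapted from the sharp simulation lemma of Lobel and Parr [11].

*The bound.* Define

$$W(s)=\mathbb E_\mu\Big[\sum_{t\ge0}\gamma^t\bar A(s_t)\,\Big|\,s_0=s\Big],\qquad G(s,a)=\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}[W(s')].$$

Then $\eta(\tilde\pi)-L_{\pi,\mu}(\tilde\pi)=\mathbb E_{\rho_0}[\Delta V-W]$, so it suffices to bound $D=\|\Delta V-W\|$. Put $B=2\epsilon\alpha_\pi/(1-\gamma)$. Step 2 gives $\|\Delta V\|\le B$ and $\|W\|\le\|\bar A\|/(1-\gamma)\le B$. Consequently,

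$$D\le2B,\qquad\max(\|\Delta Q\|,\|G\|)\le\gamma B,\qquad\|\Delta Q-G\|\le\gamma D.$$

Conditioning on the first step gives $W(s)=\bar A(s)+\sum_a\mu(a|s)G(s,a)$. Together with (8), this yields

$$\Delta V(s)-W(s)=\sum_a\big[\tilde\pi(a|s)\Delta Q(s,a)-\mu(a|s)G(s,a)\big].\tag{10}$$

For $p,q\ge0$ and real $x,y$,

$$|px-qy|\le\min(p,q)\,|x-y|+|p-q|\max(|x|,|y|).$$

Indeed, by symmetry we may take $p\ge q$, and then $px-qy=q(x-y)+(p-q)x$. Apply this to each term of (10), and let $d=D_{\rm TV}(\mu(\cdot|s)\,\|\,\tilde\pi(\cdot|s))$. The minima sum to $1-d$ and the absolute differences sum to $2d$. Thus

$$|\Delta V(s)-W(s)|\le\gamma D+\gamma d\,(2B-D)\le\gamma D+\gamma\alpha_\mu(2B-D).$$

Taking the supremum over $s$ gives $D\le2\gamma\alpha_\mu B/(1-\gamma+\gamma\alpha_\mu)$, which proves (6).

*Equality.* Take an initial state $s^+$ and an absorbing state $s^-$. An action is a pair $(\sigma,b)\in\{-1,1\}\times\{0,1\}$. The reward is $\epsilon\sigma$ at $s^+$ and $-\epsilon\sigma$ at $s^-$. The process moves from $s^+$ to $s^-$ exactly when $b=1$. In both states, each policy draws $\sigma$ and $b$ independently, with the following probabilities.

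| Policy | $\Pr(\sigma=1)$ | $\Pr(b=1)$ |
|---|---|---|
| $\pi$ | $\frac12$ | $\alpha_\mu$ |
| $\tilde\pi$ | $\frac12+\alpha_\pi$ | $\alpha_\mu$ |
| $\mu$ | $\frac12+\alpha_\pi$ | $0$ |

Then $D_{\rm TV}^{\max}(\pi,\tilde\pi)=\alpha_\pi$ and $D_{\rm TV}^{\max}(\mu,\tilde\pi)=\alpha_\mu$. Since $V_\pi=0$, we have $A_\pi=r$ and $\max|A_\pi|=\epsilon$. With $c=2\epsilon\alpha_\pi$, both $\bar A(s^\pm)$ and the mean reward of $\tilde\pi$ at $s^\pm$ equal $\pm c$.

The policy $\mu$ never leaves $s^+$, whereas $\tilde\pi$ is at $s^-$ at time $t$ with probability $1-(1-\alpha_\mu)^t$. Therefore

$$L_{\pi,\mu}(\tilde\pi)-\eta(\tilde\pi)=2c\sum_{t\ge0}\gamma^t\big(1-(1-\alpha_\mu)^t\big)=\frac{4\epsilon\gamma\,\alpha_\pi\alpha_\mu}{(1-\gamma)(1-\gamma+\gamma\alpha_\mu)}.\qquad\blacksquare$$

## References

[1] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *Proc. Int. Conf. Mach. Learn.*, 2002, pp. 267–274.

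[2] J. Schulman, S. Levine, P. Abbeel, M. Jordan, and P. Moritz, "Trust region policy optimization," in *Proc. Int. Conf. Mach. Learn.*, 2015, pp. 1889–1897.

[3] W. Meng, Q. Zheng, Y. Shi, and G. Pan, "An off-policy trust region policy optimization method with monotonic improvement guarantee for deep reinforcement learning," *IEEE Trans. Neural Netw. Learn. Syst.*, 2021, doi: 10.1109/TNNLS.2020.3044196.

[4] M. Pirotta, M. Restelli, A. Pecorino, and D. Calandriello, "Safe policy iteration," in *Proc. Int. Conf. Mach. Learn.*, 2013, pp. 307–315.

[5] J. Achiam, D. Held, A. Tamar, and P. Abbeel, "Constrained policy optimization," in *Proc. Int. Conf. Mach. Learn.*, 2017, *arXiv:1705.10528*.

[6] R. Iwaki and M. Asada, "On- and off-policy monotonic policy improvement," 2017, *arXiv:1710.03442*.

[7] J. Queeney, I. Ch. Paschalidis, and C. G. Cassandras, "Generalized proximal policy optimization with sample reuse," in *Proc. Adv. Neural Inf. Process. Syst.*, 2021, *arXiv:2111.00072*.

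[8] M. B. Tomczak, D. Kim, P. Vrancx, and K.-E. Kim, "Policy optimization through approximate importance sampling," 2019, *arXiv:1910.03857*.

[9] A. Harutyunyan, M. G. Bellemare, T. Stepleton, and R. Munos, "Q(λ) with off-policy corrections," in *Proc. Int. Conf. Algorithmic Learn. Theory*, 2016, pp. 305–320.

[10] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Mach. Learn.*, vol. 49, pp. 209–232, 2002.

[11] S. Lobel and R. Parr, "An optimal tightness bound for the simulation lemma," 2024, *arXiv:2406.16249*.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York, NY, USA: Springer, 2009.
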